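\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\mix}[1]{\|#1\|_{\mathrm{mixed}}}
\newcommand{\LS}{\Phi_{\mathrm{LS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sz}{sz}

\begin{document}

\title{Exact minimax risk of approximately low-rank recovery\\ from column-wise sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Srinivasa, Junge, and Romberg showed that a convex program recovers a matrix of small mixed norm from a few noisy Gaussian projections of each column. Their error bound is minimax optimal up to logarithmic factors when the noise is strong. We determine the minimax risk itself, up to a factor $1+o(1)$, and attain it in polynomial time. The risk solves a quadratic equation whose coefficient is an explicit function of the aspect ratio. The formula holds for every aspect ratio when the signal-to-noise ratio is small compared with the oversampling factor. For tall and for wide matrices it also holds at all lower noise levels, including zero. The same estimator satisfies a non-asymptotic uniform bound that contains the earlier one.
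\end{abstract}

\section{Introduction}

We study the recovery of a matrix $M_0\in\R^{d_1\times d_2}$ from $L$ random projections of each of its columns,
\begin{equation}\label{eq:model}
y_k=\sqrt{d_2}\;b_k^\top M_0e_{j_k}+\eta_k,\qquad k=1,\dots,Ld_2,\qquad j_k\equiv k \pmod{d_2}.
\end{equation}
The vectors $b_k\sim\mathcal N(0,I_{d_1})$ and the noise terms $\eta_k\sim\mathcal N(0,\sigma^2)$ are independent. This is the decentralized sketching problem of \cite{srinivasa,lee}. We ask for the smallest mean squared error that can be guaranteed when $M_0$ is approximately low-rank, including the leading constant.

\subsection{Regularizer and known error bound}

Let $\|M\|_{1\to2}$ be the largest column norm of $M$, and let $\mix{M}=\inf_{UV^\top=M}\fro{U}\|V^\top\|_{1\to2}$. For $\alpha>0$ and $r\ge1$, the model of Lee et al.\ \cite{lee} is
\[
K=\{M:\ \|M\|_{1\to2}\le\alpha,\ \mix{M}\le R\},\qquad R=\sqrt r\,\alpha .
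\]
This convex set is semidefinite representable, and it contains every matrix of rank at most $r$ with $\|M\|_{1\to2}\le\alpha$. Throughout,
\[
p=d_1\wedge d_2,\qquad q=d_1\vee d_2,\qquad \beta=p/q,\qquad \Delta=\alpha\sqrt{rq/L}.
\]
Let $\LS$ be the least squares estimator over $K$. The main result of \cite{lee}, Theorem~1.2 there, says that with probability $1-(d_1+d_2)^{-1}$, for all $M_0\in K$,
\begin{equation}\label{eq:old}
\fro{\LS-M_0}^2\le C\big(\alpha\sqrt{d_2}\vee\sigma\sqrt{\log(Ld_2)}\big)\,\Delta\,\log^2(d_1+d_2).
\end{equation}
It is accompanied by a lower bound of order $\sigma\Delta$ for strong noise.

\subsection{A fixed-point characterization of estimation error}

Put $z(x)=(1+x^2)(1+\beta/x^2)$ and
\begin{equation}\label{eq:kappa}
f_\beta(x)=\begin{cases}x^2,& 0\le x\le\beta^{1/4},\\[2pt]
1+\beta-\dfrac{\beta}{x^2}-\dfrac{(1-\beta)^2}{z(x)},& x>\beta^{1/4},\end{cases}
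\qquad\quad \kappa=\kappa(\beta)=\max_{x>0}\frac{f_\beta(x)}{x}.
\end{equation}
The function $f_\beta$ is the loss of optimal singular value shrinkage at a spike of size $x$ \cite{shabalin,gavish}. It is jointly continuous in $(\beta,x)$, nondecreasing in $x$, and at most $x^2\wedge2$. Hence $\kappa$ is continuous on $[0,1]$, and $1/2\le f_\beta(1)\le\kappa\le\sqrt2$. The endpoint values are $\kappa(0)=1/2$ and $\kappa(1)=\sqrt{32/27}$.

Let $\cE$ be the positive solution of
\begin{equation}\label{eq:fixed}
\cE=\kappa\,\Delta\sqrt{\sigma^2+\cE},
\qquad\text{that is,}\qquad
\cE=\frac{\kappa^2\Delta^2}{2}+\sqrt{\frac{\kappa^4\Delta^4}{4}+\kappa^2\sigma^2\Delta^2}.
\end{equation}
Let $\cE_0\le\cE$ be the same quantity with $1/2$ in place of $\kappa$. Both are of order $\sigma\Delta+\Delta^2$. Informally, $\kappa\sigma\Delta$ is the cost of denoising, and the part of $M_0$ that has not been recovered acts as extra noise.

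\subsection{Statistical analysis of decentralized sketching}

Asymptotic statements refer to a sequence of parameters $(d_1,d_2,L,r,\alpha,\sigma)$ with
\begin{equation}\label{eq:A}
L\le d_1/2\qquad\text{and}\qquad \cE/(\alpha^2d_2)\to0 .
\end{equation}
Thus the sketches compress the columns, and the relative error tends to zero. The rank parameter $r$ may be fixed or may grow. For the exact risk we also assume
\begin{equation}\label{eq:B}
\beta\wedge(\Delta/\sigma)\to0\qquad(\text{with }\Delta/0=\infty).
\end{equation}

\begin{theorem}\label{thm:upper}
For each $\epsilon\in(0,1)$ there is a polynomial-time estimator $\Phi\in K$, which is given $\alpha,r,\sigma$, with the following properties.
\begin{enumerate}
\item[(a)] For all parameters, with probability at least $1-e^{-q}$, simultaneously for all $M_0\in K$,
\[
\fro{\Phi-M_0}^2\le C(\sigma\Delta+\Delta^2).
\]
\item[(b)] For all parameters,
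\[
\sup_{M_0\in K}\E\fro{\Phi-M_0}^2\le(\kappa(\beta)+\epsilon)\,\sigma\Delta+C_\epsilon(1+L/d_1)\,\Delta^2 .
\]
\item[(c)] Under \eqref{eq:A} and \eqref{eq:B}, $\ \sup_{M_0\in K}\E\fro{\Phi-M_0}^2\le(1+\epsilon+o(1))\,\cE$.
\end{enumerate}
Here $C$ is an absolute constant and $C_\epsilon$ depends only on $\epsilon$.
\end{theorem}

No estimator has a smaller leading constant, whatever its running time.

\begin{theorem}\label{thm:lower}
Let $\mathcal R=\inf_\Phi\sup_{M_0\in K}\E\fro{\Phi-M_0}^2$. Under \eqref{eq:A}, $\mathcal R\ge(1-o(1))\cE_0$. Under \eqref{eq:A} and \eqref{eq:B}, $\mathcal R\ge(1-o(1))\cE$, and therefore
\[
\mathcal R=(1+o(1))\,\cE .
\]
\end{theorem}

Write $\mathrm{SNR}=\alpha^2d_2/\sigma^2$, and let $\delta=rq/(Ld_2)$ be the inverse of the oversampling factor. Then $\Delta/\sigma=\sqrt{\delta\cdot\mathrm{SNR}}$. Since \eqref{eq:A} forces $\delta\to0$, condition \eqref{eq:B} holds for all shapes at every fixed SNR. Two special cases of Theorem~\ref{thm:lower} are
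\[
\mathcal R\sim\sqrt{\frac{32}{27}}\;\sigma\alpha\sqrt{\frac{rd_1}{L}}\quad(d_1=d_2,\ \text{fixed SNR}),
\qquad
\mathcal R\sim\frac{r\alpha^2(d_1\vee d_2)}{4L}\quad(\sigma=0,\ \beta\to0).
\]
We compare these results with \eqref{eq:old} in two respects.

\textbf{Rate vs.\ exact risk:}
Part (a) contains the bound \eqref{eq:old}, because the squared error never exceeds $4\alpha^2d_2$. This part follows from standard tools, and we include it to show that no uniformity is lost. The contribution of the paper is parts (b) and (c) together with Theorem~\ref{thm:lower}, which replace a rate by an asymptotic equality. Our estimator refines $\LS$. We do not claim that $\LS$ itself attains $\cE$.

\textbf{Range of noise levels:}
The bound \eqref{eq:old} is near optimal only when the SNR is bounded, up to logarithms. Formula \eqref{eq:fixed} is exact up to $\mathrm{SNR}=o(1/\delta)$ for all shapes, and up to $\mathrm{SNR}=\infty$ for tall and wide matrices. In the remaining case, $d_1\asymp d_2$ and $\mathrm{SNR}\gtrsim1/\delta$, we determine $\mathcal R$ only up to an absolute constant.

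\subsection{Summary of contributions and related work}

The upper bounds convert the sketches into an observation of the whole matrix in Gaussian noise. When $\sigma\gg\Delta$ this noise is white, and singular value shrinkage applies. When $\sigma\lesssim\Delta$ its level varies across columns and depends on the current error. We then iterate a linear filter, obtained from the mixed-norm factorization, whose error bound involves only the total noise energy. For $\sigma\gg\Delta$, the lower bound is deduced from the upper bound by comparing two estimates of a mutual information.

The closest earlier results are \cite{srinivasa,lee}. The same measurement model has been studied as low-rank column-wise sensing \cite{nayer,singh} and as multi-task regression \cite{boursier,niu,ding,cai}. Those papers treat exactly low-rank matrices or their column spaces, and give rates up to constant or logarithmic factors. Exact constants are known in neighboring problems: ellipsoids and Euclidean balls \cite{pinsker,dicker}, the LASSO over $\ell_p$ balls \cite{djmm}, singular value thresholding \cite{donoho}, and Bayesian matrix sensing \cite{xu}. Equation \eqref{eq:fixed} has the same form as the fixed-point equation in \cite{djmm}. We know of no earlier determination of the constant for $K$.

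Several ideas are borrowed. The shrinker is that of \cite{shabalin,gavish}. Debiasing followed by denoising was used to reach a sharp constant in sparse regression in \cite{javanmard}. Our iteration is an orthogonalized form of approximate message passing, analyzed by Bolthausen's conditioning method \cite{bolthausen,bayati}. The comparison of mutual informations is the area argument used in \cite{deshpande}. The $\ell_1$ deviation bound in Section~\ref{sec:pilot} follows \cite{plan}, and rates of the form in part (a) appear for the max norm in \cite{foygel}.

Section~\ref{sec:prelim} collects notation and quoted results. Section~\ref{sec:pilot} analyzes two pilot estimators, and Section~\ref{sec:gauss} derives the Gaussian representation. Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Three lemmas are proved in the appendices.

\section{Notations and preliminaries}\label{sec:prelim}

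We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $s_i(\cdot)$ for the singular values. The projector onto the range of $U$ is $P_U$, and $P^\perp=I-P$. Constants $C,c$ are absolute unless they carry a subscript. Semidefinite programs and singular value decompositions are treated as solved exactly. It suffices to prove Theorem~\ref{thm:upper} for $\epsilon\le1/16$, with $C\epsilon$ in place of $\epsilon$ in the conclusions.

Put $\nu=\sigma/\sqrt{d_2}$. After division by $\sqrt{d_2}$, the data for column $j$ are $\mathbf y_j=B_jM_0e_j+\nu\xi_j$, where the matrices $\tilde B_j=[B_j,\xi_j]$ are independent and standard Gaussian. The residual of a candidate $M$ is
\[
\mathbf y_j-B_jMe_j=\tilde B_j\tilde h_j(M),\qquad \tilde h_j(M)=\big((M_0-M)e_j,\ \nu\big)\in\R^{d_1+1}.
\]
A \emph{batch} of size $\ell$ consists of $\ell$ measurements of each column, and we use the same symbols for a batch. The definition of the mixed norm gives
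\begin{equation}\label{eq:nuc}
\|M\diag(w)\|_*\le\mix{M}\|w\|,\qquad\text{so that}\qquad \|M\|_*\le R\sqrt{d_2}\ \text{ on }K.
\end{equation}

\noindent\textbf{Gaussian matrices:} We use Gaussian concentration for Lipschitz functions freely. For a standard Gaussian $Z\in\R^{m\times n}$, a fixed $F$, and a fixed $A\succeq0$,
\begin{equation}\label{eq:gauss}
\E\|FZ\|\le\fro{F}+\sqrt n\,\|F\|,\qquad
\E\|ZAZ^\top-\tr(A)I\|\le C\big(\sqrt m\,\fro{A}+m\|A\|\big).
\end{equation}
The first bound is Chevet's inequality. The second is Bernstein's inequality applied on a net of the sphere \cite{vershynin}.

\medskip
\noindent\textbf{Spectral maps:} Let $\phi$ be $\Lambda$-Lipschitz with $\phi(0)=0$, and let $\mathcal D$ apply $\phi$ to the singular values $y_i$ of a $p\times q$ matrix. Then $\mathcal D$ is $\Lambda$-Lipschitz in the Frobenius norm \cite{andersson}. For piecewise smooth $\phi$, almost everywhere \cite{candes},
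\begin{equation}\label{eq:div}
\dv\mathcal D=\sum_i\Big(\phi'(y_i)+(q-p)\frac{\phi(y_i)}{y_i}\Big)+2\sum_{i<l}\frac{y_i\phi(y_i)-y_l\phi(y_l)}{y_i^2-y_l^2}.
\end{equation}
Each fraction in the last sum is the average of $\frac{\phi(y_i)-\phi(y_l)}{y_i-y_l}$ and $\frac{\phi(y_i)+\phi(y_l)}{y_i+y_l}$, so it is at most $\Lambda$.

If $P$ and $P'$ project onto the top $k$ left singular vectors of $Y$ and $Y'$, then
\begin{equation}\label{eq:dk}
\fro{P-P'}\le\frac{C\fro{Y-Y'}}{s_k(Y)-s_{k+1}(Y)} .
\end{equation}
This is \cite[Theorem~2]{yu} applied to the symmetric dilations.

\section{Mixed-norm-based pilot estimators}\label{sec:pilot}

For a batch of size $\ell$, let $a_j(v)=\sqrt{\pi/2}\,\|\tilde B_jv\|_1/\ell$, which has mean $\|v\|$. Define
\[
\Xi=\sup_{\|X\|_*\le1}\Big|\sum_j\big(a_j(Xe_j)-\|Xe_j\|\big)\Big|,\qquad X\in\R^{(d_1+1)\times d_2}.
\]

\begin{lemma}\label{lem:dev}
We have $\Prob\{\Xi>C(\sqrt q+t)/\sqrt\ell\}\le e^{-t^2}$ for $t\geq 0$. Moreover, every $H$ satisfies
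\begin{equation}\label{eq:dev}
\Big(\sum_j\big(a_j(He_j)-\|He_j\|\big)^2\Big)^{1/2}\le2\,\Xi\,\mix{H}.
\end{equation}
\end{lemma}

\begin{proof}
Symmetrization and contraction give $\E\Xi\le C\ell^{-1/2}\E\|Z\|\le C\sqrt{q/\ell}$, where $Z$ is a standard Gaussian matrix of size $(d_1+1)\times d_2$. Since $\fro{X}\le1$, the variable $\Xi$ is a $C\ell^{-1/2}$-Lipschitz function of $(\tilde B_j)$. This gives the tail bound. For $w\ge0$, homogeneity and \eqref{eq:nuc} give $|\sum_jw_j(a_j(He_j)-\|He_j\|)|\le\Xi\mix{H}\|w\|$. Splitting a general $w$ into its positive and negative parts proves \eqref{eq:dev}.
\end{proof}

\begin{lemma}\label{lem:ls}
Let $\varrho^2=C_0(\sigma\Delta+\Delta^2)$ with a large absolute constant $C_0$. There is a random variable $\mathcal U$, not depending on $M_0$, such that $\fro{\LS-M_0}^2\le\mathcal U$ for all $M_0\in K$, $\ \E\,\mathcal U^2\le\varrho^4$, and $\Prob(\mathcal U>\varrho^2)\le e^{-q}$.
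\end{lemma}

\begin{proof}
Let $H=M_0-\LS$ have columns $h_j$, so that $\mix{H}\le2R$. The matrix $Z$ with columns $B_j^\top\xi_j/\|\xi_j\|$ is standard Gaussian. Let $\xi\in\R^{Ld_2}$ collect the $\xi_j$. Optimality of $\LS$ and \eqref{eq:nuc} give
\[
\sum_j\|B_jh_j\|^2\le-2\nu\sum_j\langle B_j^\top\xi_j,h_j\rangle\le4\nu R\,\|Z\|\,\|\xi\|.
\]
Since $a_j((h_j,0))^2\le\frac{\pi}{2L}\|B_jh_j\|^2$, inequality \eqref{eq:dev} allows the choice
\[
\mathcal U=\big(4\pi\nu R\|Z\|\|\xi\|/L+32R^2\Xi^2\big)\wedge4\alpha^2d_2 .
\]
If $q>Ld_2$, then $\mathcal U\le4\Delta^2$. Otherwise both claims follow from the Gaussian tails of $\|Z\|$, $\|\xi\|$, and $\Xi$.
\end{proof}

The second pilot also limits the energy in columns whose error exceeds the noise level.

\begin{lemma}\label{lem:pilot}
Let $\sigma>0$. On a batch of size $\ell_1$, let $\Psi$ minimize the observable convex function $\sum_j(a_j(\tilde h_j(M))-\nu)_+^2$ over $M\in K$. Put $h_j=(M_0-\Psi)e_j$ and $\mu_j=(\nu^2+\|h_j\|^2)^{1/2}$. Then
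\[
\E\sum_j\frac{\|h_j\|^2}{\mu_j^2}(\mu_j-\nu)^2\le\frac{CR^2q}{\ell_1}.
\]
\end{lemma}

\begin{proof}
The matrix with columns $\tilde h_j(M)$ has mixed norm at most $\mix{M_0-M}+\nu$. By \eqref{eq:dev}, the objective at $M_0$ is at most $(2\Xi\nu)^2$, and hence so is the objective at $\Psi$. Applying \eqref{eq:dev} at $\Psi$ and using $\mu_j\ge\nu$ gives $\sum_j(\mu_j-\nu)^2\le16\,\Xi^2(R+\nu)^2$. Finally, $\|h_j\|/\mu_j\le1\wedge(2\alpha/\nu)$, so $(R+\nu)\|h_j\|/\mu_j\le3R$.
\end{proof}

\section{Gaussian representation of sketches}\label{sec:gauss}

Fix a batch of size $\ell>T$ and random matrices $M^0,\dots,M^T$. For each $j$, let $(v_{j,t})_{t}$ and $(u_{j,t})_{t}$ be the Gram--Schmidt sequences of $(\tilde h_j(M^t))_t$ and of the residuals $(\tilde B_j\tilde h_j(M^t))_t$. A vector in the span of its predecessors produces the output $0$. Let $P_{j,t}$ project onto the span of $v_{j,0},\dots,v_{j,t}$. The $u_{j,t}$ are observable, while the $v_{j,t}$ are not. The next lemma is proved in Appendix~\ref{app:cond}.

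\begin{lemma}\label{lem:cond}
Suppose that each $M^t$ is a function of $(B_j^\top u_{j,s})_{j,\,s<t}$ and of a random element that is independent of the batch. On an enlarged probability space there are i.i.d.\ vectors $g_{j,t}\sim\mathcal N(0,I_{d_1+1})$, independent of that element, and scalars $\chi_{j,t}$, such that
\[
\tilde B_j^\top u_{j,t}=\chi_{j,t}\,v_{j,t}+P_{j,t}^\perp\, g_{j,t}\qquad\text{whenever }v_{j,t}\ne0 .
\]
Moreover, $\E\big(|\chi_{j,t}-\sqrt\ell|+\|P_{j,t}g_{j,t}\|\big)^m\le C_{m,T}$ for every $m$.
\end{lemma}

\subsection{White noise}

\begin{prop}\label{prop:white}
Let $M^0=\Psi$ be as in Lemma~\ref{lem:pilot}. On a disjoint batch of size $\ell$, set $Ye_j=\Psi e_j+\nu\ell^{-1/2}B_j^\top u_{j,0}$. Then
\[
Y=M_0+\nu\ell^{-1/2}Z+E,\qquad \E\fro{E}^2\le CR^2q\,(1/\ell_1+1/\ell),
\]
where $Z$ is standard Gaussian.
\end{prop}

\begin{proof}
Let $Ze_j$ consist of the first $d_1$ coordinates of $g_{j,0}$. Since $v_{j,0}=(h_j,\nu)/\mu_j$,
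\[
Ee_j=\frac{h_j}{\mu_j}\Big[\nu-\mu_j+\frac{\nu}{\sqrt\ell}\big(\chi_{j,0}-\sqrt\ell-\langle v_{j,0},g_{j,0}\rangle\big)\Big].
\]
Lemma~\ref{lem:pilot} controls the contribution of $\nu-\mu_j$. The rest contributes at most $C\alpha^2d_2/\ell$, because $\nu\|h_j\|/\mu_j\le2\alpha$.
\end{proof}

\subsection{Column-dependent noise}

In this subsection we assume \eqref{eq:A} and $\sigma=O(\Delta)$. Then $L\ge Ld_2/q\to\infty$ and $\nu=o(\alpha)$. We keep $T$ fixed and take $\ell\asymp L$.

Fix $t\le T$, and let $c_j\in\R^{t+1}$ hold the coordinates of $\tilde h_j(M^t)$ along $v_{j,0},\dots,v_{j,t}$. We estimate $c_j$ on a \emph{validation batch} of size $\ell'=\lceil\sqrt L\,\rceil$ that is independent of $M^0,\dots,M^t$. With primes denoting quantities of that batch, define
\begin{equation}\label{eq:Yt}
\hat c_{j,s}=\frac{\langle u'_{j,s},\,\mathbf y_j'-B_j'M^te_j\rangle}{\sqrt{\ell'}},
\qquad
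Y^te_j=M^te_j+\frac1{\sqrt\ell}\sum_{s\le t}\hat c_{j,s}\,B_j^\top u_{j,s}.
\end{equation}
Let $G_j$ consist of the first $d_1$ rows of $[g_{j,0},\dots,g_{j,t}]$, and put $\mathsf e_t=\E\fro{M^t-M_0}^2$.

\begin{prop}\label{prop:hetero}
In the setting of Lemma~\ref{lem:cond}, let $\|M^t\|_{1\to2}\le\alpha$ and $\mathsf e_t=O(\Delta^2)$. Then
\[
Y^t=M_0+N+E,\qquad Ne_j=\ell^{-1/2}G_j\hat c_j,\qquad \E\sum_j\|\hat c_j\|^2=\sigma^2+\mathsf e_t,\qquad \E\fro{E}^2=o(\Delta^2).
\]
Furthermore, any random variables $\zeta_j\ge0$ with $\max_j\E\zeta_j^{10}=O(1)$ satisfy
\begin{equation}\label{eq:trunc}
\E\sum_j\zeta_j\|\hat c_j\|^2=O(L^{1/4}\Delta^2).
\end{equation}
\end{prop}

\begin{proof}
Condition on $M^0,\dots,M^t$. Omit the indices $s$ with $v_{j,s}=0$, for which $c_{j,s}=\hat c_{j,s}=0$. Then $\hat c_j=Q_jc_j/\sqrt{\ell'}$, where $Q_j$ is the triangular factor in the QR decomposition of the standard Gaussian matrix $\tilde B_j'[v_{j,s}]_{s}$. The diagonal entries of $Q_j$ are chi variables with $\ell',\ell'-1,\dots$ degrees of freedom, and the entries above the diagonal are standard normal. Hence $\E\|\hat c_j-c_j\|^2\le C_T\,\E\|c_j\|^2/\ell'$.

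Conditionally, $\|\hat c_j\|^2$ has the law of $\|c_j\|^2\chi^2_{\ell'}/\ell'$. This gives the stated identity. It also gives $\E\|\hat c_j\|^4\le C\alpha^4$, since $\|c_j\|\le3\alpha$ eventually. Now split the sum in \eqref{eq:trunc} according to whether $\zeta_j\le L^{1/4}$. The first part is $O(L^{1/4}\Delta^2)$. By Cauchy--Schwarz and $\E\zeta_j^2\mathbf 1\{\zeta_j>L^{1/4}\}=O(L^{-2})$, the second part is $O(\alpha^2d_2/L)=O(\Delta^2)$.

Finally, Lemma~\ref{lem:cond} gives $\|Ee_j\|\le\|\hat c_j-c_j\|+\ell^{-1/2}\zeta_j\|\hat c_j\|$, where all moments of $\zeta_j$ are bounded. Apply \eqref{eq:trunc} to $\zeta_j^2$.
\end{proof}

\section{Estimation error upper bounds}\label{sec:upper}

\subsection{Arbitrary shapes by singular value shrinkage}

Let $z_+=(1+\sqrt\beta)^2$. Put $\psi(z)=z-2(1+\beta)+(1-\beta)^2/z$ for $z\ge z_+$, and $\psi(z)=0$ otherwise. Let $\mathcal D$ be the spectral map associated with
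\[
\phi(y)=\big(\sqrt{\psi(y^2)}-\epsilon\big)_+ .
\]
For $\epsilon=0$ this is the optimal shrinker of \cite{shabalin,gavish}, which is analyzed there at fixed rank. We need a bound that holds for all matrices. It is proved in Appendix~\ref{app:shrink}.

\begin{lemma}\label{lem:shrink}
The map $\mathcal D$ is $(3/\epsilon)$-Lipschitz. If $W$ has i.i.d.\ $\mathcal N(0,1/q)$ entries, then every $X\in\R^{d_1\times d_2}$ satisfies
\[
\E\fro{\mathcal D(X+W)-X}^2\le\sum_if_\beta(s_i(X))+C\epsilon\|X\|_*+C_\epsilon\frac{1+\|X\|_*^2}{p}.
\]
\end{lemma}

For $\sigma>0$ define $\lambda=\nu\sqrt{q/L}$ and $\bar k=R\sqrt{d_2}/\lambda$. Then
\begin{equation}\label{eq:scales}
\bar k\lambda^2=\sigma\Delta,\qquad R^2d_2=\bar k\,\sigma\Delta,\qquad R^2d_2/p=\Delta^2L/d_1 .
\end{equation}

\begin{prop}\label{prop:one}
Let $\sigma>0$ and $L\ge1/\epsilon$. There is a polynomial-time estimator $\Phi_1$ such that, for all $M_0\in K$,
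\[
\E\fro{\Phi_1-M_0}^2\le\lambda^2\sum_if_\beta\big(s_i(M_0)/\lambda\big)+C\epsilon\,\sigma\Delta+C_\epsilon\Big(\Delta^2+\frac{\lambda^2+R^2d_2}{p}\Big).
\]
The first term on the right is at most $\kappa\sigma\Delta$.
\end{prop}

\begin{proof}
The last claim follows from $f_\beta(x)\le\kappa x$ and \eqref{eq:nuc}. Form $Y$ as in Proposition~\ref{prop:white}, with $\ell_1=\lceil\epsilon L\rceil$ and $\ell=L-\ell_1$. Let $\lambda'=\nu\sqrt{q/\ell}\in[\lambda,(1+C\epsilon)\lambda]$ and $\Phi_1=\lambda'\mathcal D(Y/\lambda')$. With $X=M_0/\lambda'$ and $W=Z/\sqrt q$,
\[
\fro{\Phi_1-M_0}^2\le(1+\epsilon)\lambda'^2\fro{\mathcal D(X+W)-X}^2+C_\epsilon\fro{E}^2 .
\]
Apply Lemma~\ref{lem:shrink} and the monotonicity of $f_\beta$.
\end{proof}

\subsection{Tall and wide matrices by iterated filtering}

Assume \eqref{eq:A}, $\sigma=O(\Delta)$, and $\beta\to0$. Let $\omega=\Delta/(4\sqrt{\sigma^2+\cE_0})$. By the definition of $\cE_0$,
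\begin{equation}\label{eq:omega}
\omega\le\frac12,\qquad \frac{\Delta^2}{16\omega}=\omega(\sigma^2+\cE_0)=\frac{\cE_0}{2}.
\end{equation}
For a $p\times p$ matrix $J$, put $\sz(J)=\tr J$ in the wide case $d_1\le d_2$, and $\sz(J)=d_1\max_jJ_{jj}$ in the tall case. A \emph{filter} is a linear map of the form
\[
\cF M=FM\Pi\quad\text{(wide)},\qquad \cF M=MF\quad\text{(tall)},
\]
where $0\preceq F\preceq I$, $\ \sz(F^2)\le\omega L$, and $\Pi$ is a coordinate projector. Every filter is a self-adjoint contraction. The next lemma is proved in Appendix~\ref{app:filter}.

\begin{lemma}\label{lem:filter}
From three batches of size $\lceil\epsilon L\rceil$ and one validation batch, one can compute in polynomial time a filter $\cF$ and a matrix $\Theta$ such that, uniformly over $M_0\in K$,
\[
\E\fro{M_0-\cF M_0-\Theta}^2\le\frac{\Delta^2}{16\omega}+o(\Delta^2).
\]
\end{lemma}

\begin{prop}\label{prop:two}
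Under the assumptions of this subsection, there is a polynomial-time estimator $\Phi_2$ with $\sup_{M_0\in K}\E\fro{\Phi_2-M_0}^2\le(1+C\epsilon+o(1))\,\cE_0$.
\end{prop}

\begin{proof}
Obtain $\cF$ and $\Theta$ from Lemma~\ref{lem:filter}, and let $M^0$ be the least squares estimator on the first of its batches. Lemma~\ref{lem:ls} gives $\mathsf e_0\le C\cE_0/\epsilon$. Let $T=\lceil5\log(1/\epsilon)\rceil$, and reserve $T$ further validation batches. The remaining measurements form one batch of size $\ell\ge(1-4\epsilon)L$, which is reused in every round.

In round $t$, compute $Y^t$ by \eqref{eq:Yt} with a new validation batch. Obtain $M^{t+1}$ by projecting each column of $\cF Y^t+\Theta$ onto the ball of radius $\alpha$. Output $\Phi_2=M^T$. Lemma~\ref{lem:cond} applies, with all other batches as the independent element. In particular, the $G_j$ are independent of $\cF$ and of $A=M_0-\cF M_0-\Theta$.

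Suppose that $\mathsf e_t=O(\Delta^2)$. By Proposition~\ref{prop:hetero}, $\fro{M^{t+1}-M_0}\le\fro{A-\cF N}+\fro{E}$. The vectors $\hat c_j$ depend on the $G_j$, so we use bounds that hold for all values of $\hat c_j$. For the cross term,
\[
|\langle A,\cF N\rangle|\le\ell^{-1/2}\Big(\sum_j\|G_j^\top(\cF A)e_j\|^2\Big)^{1/2}\Big(\sum_j\|\hat c_j\|^2\Big)^{1/2}.
\]
The first sum has mean at most $(T+1)\E\fro{A}^2$, so $\E|\langle A,\cF N\rangle|=o(\Delta^2)$.

Next we claim that
\begin{equation}\label{eq:var}
\fro{\cF N}^2\le\frac1\ell\sum_j\big((1+o(1))\sqrt{\omega L}+\zeta_j\big)^2\|\hat c_j\|^2,
\end{equation}
where all moments of $\zeta_j$ are bounded. In the wide case, \eqref{eq:gauss} and concentration give $\|FG_j\|\le\sqrt{\omega L}+\zeta_j$. In the tall case, let $G=[G_1,\dots,G_{d_2}]$. Then
\[
\fro{NF}^2\le\ell^{-1}\|G\|^2\sum_j(F^2)_{jj}\|\hat c_j\|^2,\qquad (F^2)_{jj}\le\omega L/d_1\le1 .
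\]
Since $G$ has $o(d_1)$ columns, $\|G\|\le(1+o(1))\sqrt{d_1}+\zeta$. This proves \eqref{eq:var}.

Taking expectations and using \eqref{eq:trunc}, we obtain
\[
\mathsf e_{t+1}\le\frac{\Delta^2}{16\omega}+\frac{\omega}{1-4\epsilon}(\sigma^2+\mathsf e_t)+o(\Delta^2).
\]
By \eqref{eq:omega}, $(\mathsf e_{t+1}-\cE_0)_+\le\frac23(\mathsf e_t-\cE_0)_++3\epsilon\cE_0+o(\Delta^2)$. Since $(2/3)^T\le\epsilon^2$, the result follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $A_\epsilon$ be a large constant. Put $\Phi'=\Phi_1$ if $\sigma\ge A_\epsilon\Delta$, and $\Phi'=\Phi_2$ otherwise. If $L$ is too small for the construction, put $\Phi'=0$. Let $\Phi$ be the Euclidean projection of $\Phi'$ onto the convex set $\{M\in K:\fro{M-\LS}\le\varrho\}$.

We always have $\fro{\Phi-M_0}\le\varrho+\sqrt{\mathcal U}$. By Lemma~\ref{lem:ls}, this proves (a), and it proves (b) when $\sigma<A_\epsilon\Delta$. On the event $\mathcal U\le\varrho^2$ the set contains $M_0$, so the projection does not increase the error. Therefore
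\begin{equation}\label{eq:proj}
\E\fro{\Phi-M_0}^2\le\E\fro{\Phi'-M_0}^2+4\varrho^2e^{-q/2}.
\end{equation}

Let $\sigma\ge A_\epsilon\Delta$. If $\bar k\le\epsilon$ or $L<1/\epsilon$, then $\fro{\Phi-M_0}^2\le4\alpha^2d_2\le4\epsilon\sigma\Delta+4\Delta^2/\epsilon$. Otherwise, \eqref{eq:scales} shows that $(\lambda^2+R^2d_2)/p$ and $\sigma\Delta e^{-q/2}$ are at most $C_\epsilon\Delta^2L/d_1$. Then Proposition~\ref{prop:one} and \eqref{eq:proj} give (b).

The constant $C_\epsilon$ in the last paragraph does not depend on $A_\epsilon$. Choose $A_\epsilon$ so large that, for $L\le d_1/2$ and $\sigma\ge A_\epsilon\Delta$, the resulting bound is at most $(\kappa+C\epsilon)\sigma\Delta\le(1+C\epsilon)\cE$. Along the rest of the sequence we have $\sigma=O(\Delta)$, so \eqref{eq:B} forces $\beta\to0$. There Proposition~\ref{prop:two} and \eqref{eq:proj} apply, and (c) follows.\qed

\section{Information-theoretic lower bound}\label{sec:lower}

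By passing to subsequences, we may assume that either $\Delta/\sigma\to0$ or $\sigma=O(\Delta)$. In the first case we show that $\mathcal R\ge(1-o(1))\kappa\sigma\Delta$, and here $\kappa\sigma\Delta\sim\cE$. In the second case we show that $\mathcal R\ge(1-o(1))\cE_0$, and here $\cE_0\sim\cE$ if $\beta\to0$. Together with Theorem~\ref{thm:upper}(c), this proves Theorem~\ref{thm:lower}.

\subsection{The case $\Delta/\sigma\to0$}

We may assume that $d_i/q\to\gamma_i$ and $\beta\to\beta_0$, so that $\{\gamma_1,\gamma_2\}=\{1,\beta_0\}$. Let $x$ attain the maximum in \eqref{eq:kappa} for $\beta_0$. Put $k=\lfloor\bar k/x\rfloor$ and $a=x\lambda$. By \eqref{eq:A} and \eqref{eq:scales}, $k/r\to\infty$ and $k/p\to0$.

\medskip
\noindent\textbf{The prior.} Draw the rows of $U\in\R^{d_1\times k}$ independently and uniformly from the ball of radius $\sqrt{k/d_1}$. After scaling by $\sqrt{d_1}$, they are subgaussian with an absolute constant and have covariance $\frac{k}{k+2}I$. Hence, for some $\theta\to0$, all singular values of $U$ lie in $[1-\theta,1+\theta]$ with probability at least $1/2$ \cite[Theorem~4.6.1]{vershynin}. Condition $U$ on this event. Draw $V\in\R^{d_2\times k}$ independently in the same way, with $d_2$ in place of $d_1$, and set $M_0=aUV^\top$.

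Then $\mix{M_0}\le ak/\sqrt{d_2}\le R$ and $\|M_0\|_{1\to2}\le2R/\sqrt k\le\alpha$, so $M_0\in K$. By the formula for the volume of a ball, the differential entropies are
\begin{equation}\label{eq:ent}
\mathsf h(U)=\frac{kd_1}{2}\Big(\log\frac{2\pi e}{d_1}+o(1)\Big),\qquad
\mathsf h(V)=\frac{kd_2}{2}\Big(\log\frac{2\pi e}{d_2}+o(1)\Big).
\end{equation}

Let $k\lambda^2b(t)$ be the Bayes risk with $\lfloor tL\rfloor$ measurements per column. The functions $b$ are nonincreasing and uniformly bounded. By Helly's theorem, we may assume that they converge pointwise to a function $b_\infty$. Apply Proposition~\ref{prop:one} with $\lfloor tL\rfloor$ in place of $L$, and then let $\epsilon\to0$. This gives
\begin{equation}\label{eq:pointwise}
b_\infty(t)\le f_{\beta_0}(x\sqrt t)/t\qquad(t>0).
\end{equation}
We show that equality holds.

\medskip
\noindent\textbf{Upper bound on the information.} Fix a large $T$ and put $S=x^2T$. Let $\cY$ denote the data, including the design, with $\lfloor TL\rfloor$ measurements per column. Reveal the measurements in layers, each containing one measurement per column. The Gaussian maximum entropy bound and $\log(1+s)\le s$ show that a layer adds at most $1/(2\nu^2)$ times the current Bayes risk to the mutual information. Since $L\lambda^2=q\nu^2$,
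\begin{equation}\label{eq:Iup}
\limsup\frac{2}{kq}\,I(U,V;\cY)\le\int_0^Tb_\infty(t)\,dt .
\end{equation}

\medskip
\noindent\textbf{Lower bound on the information.} Apply Proposition~\ref{prop:white} to $\cY$ with $\ell_1=\lceil L\sqrt{\Delta/\sigma}\,\rceil$. It produces a function of the data
\[
Y=M_0+\tau Z+E,\qquad \tau\sqrt q/a\to S^{-1/2},\qquad \E\fro{E}^2=o(ka^2),
\]
where $Z$ is independent of $(U,V)$. We use $I(U,V;\cY)=I(U;\cY)+I(V;\cY\mid U)$, and the fact that an $m$-dimensional vector with mean squared estimation error $D$ has conditional entropy at most $\frac m2\log(2\pi eD/m)$.

Given $U$, the matrix $U^+Y/a$ estimates $V^\top$ with mean squared error $k(\gamma_2/S+o(1))$. With \eqref{eq:ent}, this gives
\begin{equation}\label{eq:IV}
\liminf\frac2{kq}\,I(V;\cY\mid U)\ge\gamma_2\log(S/\gamma_2),
\end{equation}
where the right side is read as $0$ if $\gamma_2=0$.

Let $\hat U\hat\Sigma\hat V^\top$ be the rank-$k$ truncated SVD of $Y_0=M_0+\tau Z$. With probability $1-o(1)$, we have $\|Z\|\le3\sqrt q$ and $\|ZP_V\|\le\sqrt{d_1}+2\sqrt k$. On this event, $s_k(Y_0)\ge a(1-4/\sqrt S)$ and $s_{k+1}(Y_0)\le4a/\sqrt S$. The identities
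\[
P_V^\perp\hat V=\tau P_V^\perp Z^\top\hat U\hat\Sigma^{-1},\qquad
P_U^\perp\hat U=\tau P_U^\perp Z\,(P_V\hat V+P_V^\perp\hat V)\,\hat\Sigma^{-1}
\]
give first $\|P_V^\perp\hat V\|\le C/\sqrt S$, and then $\|P_{\hat U}^\perp P_U\|=\|P_U^\perp\hat U\|\le\sqrt{\gamma_1/S}+C/S$.

Let $\hat P$ project onto the top $k$ left singular vectors of the observable matrix $Y$. By \eqref{eq:dk}, $\fro{\hat P-P_{\hat U}}\le C\fro{E}/a$ on the same event. Since $\fro{U}^2\le k$, eventually
\[
\E\fro{\hat P^\perp U}^2\le kw^2,\qquad w=\sqrt{\gamma_1/S}+C/S .
\]
Express $U$ in a $\cY$-measurable orthonormal basis adapted to $\hat P$, and bound the entropies of the two blocks separately. As $k/d_1\to0$,
\[
\mathsf h(U\mid\cY)\le\frac{k^2}{2}\log\frac{2\pi e}{k}+\frac{k(d_1-k)}{2}\log\frac{2\pi e\,w^2}{d_1-k}
=\frac{kd_1}{2}\Big(\log\frac{2\pi e\,w^2}{d_1}+o(1)\Big).
\]
Hence $\liminf\frac2{kq}I(U;\cY)\ge-2\gamma_1\log w\ge\gamma_1\log(S/\gamma_1)-C/\sqrt S$. Combining this with \eqref{eq:Iup} and \eqref{eq:IV},
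\begin{equation}\label{eq:area}
\int_0^Tb_\infty(t)\,dt\ge(1+\beta_0)\log S-\beta_0\log\beta_0-C/\sqrt S .
\end{equation}

\medskip
\noindent\textbf{Comparison of areas.} For $s>\sqrt{\beta_0}$,
\[
\frac{f_{\beta_0}(\sqrt s)}{s}=\frac{1+\beta_0}{s}-\frac{\beta_0}{s^2}+\frac{1-\beta_0}{s+1}-\frac{1-\beta_0}{s+\beta_0},
\]
and the left side equals $1$ for smaller $s$. Therefore
\[
\int_0^T\frac{f_{\beta_0}(x\sqrt t)}{t}\,dt=(1+\beta_0)\log S-\beta_0\log\beta_0+(1-\beta_0)\log\frac{S+1}{S+\beta_0}+\frac{\beta_0}{S}.
\]
Subtract \eqref{eq:area} and let $T\to\infty$. The nonnegative gap in \eqref{eq:pointwise} has integral zero. Since $b_\infty$ is monotone and $f_{\beta_0}$ is continuous, $b_\infty(1)=f_{\beta_0}(x)$. We conclude that
\[
\mathcal R\ge k\lambda^2b(1)=(1+o(1))\frac{f_{\beta_0}(x)}{x}\,\sigma\Delta=(1+o(1))\,\kappa\sigma\Delta .
\]

\subsection{The case $\sigma=O(\Delta)$}

Let $u=\Delta^2/(2\cE_0)$, which is at most $2$ and is bounded away from $0$. Let $k=\lfloor uLd_2/q\rfloor$. By \eqref{eq:A}, $k\le p$ and $k/r\to\infty$. We define a subspace $\mathcal T$ of dimension $kq$ and a convex set $\mathcal C\subset\mathcal T\cap K$.
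\begin{itemize}
\item If $d_1\le d_2$, let $\mathcal T$ consist of the matrices supported on the first $k$ rows. Let $\mathcal C$ consist of those whose column norms are at most $R/\sqrt k$.
\item If $d_1>d_2$, choose $V\in\R^{d_2\times k}$ with unit rows and $V^\top V=(d_2/k)I$, that is, a unit-norm tight frame. Let $\mathcal T=\{UV^\top:U\in\R^{d_1\times k}\}$ and $\mathcal C=\{UV^\top:\fro{U}\le R,\ \|U\|\le\alpha\}$.
\end{itemize}
Put the prior $\mathcal N(0,sI_{\mathcal T})$ on $M_0$, with $s=(1-k^{-1/3})R^2d_2/(k^2q)$. We claim that its Bayes risk $\mathsf b$ satisfies
\begin{equation}\label{eq:loo}
kq\le\frac{\mathsf b}{s}+(L+1)\,d_2\,\frac{\mathsf b}{\sigma^2+\mathsf b}.
\end{equation}
For $\sigma=0$, the last fraction is read as $1$, and the claim holds because $kq-Ld_2$ or more directions are unobserved.

For $\sigma>0$, take $L+1$ layers of measurements, and let $A_i$ be the projection of $b_ie_{j_i}^\top$ onto $\mathcal T$. The posterior covariance is $Q=(s^{-1}I+\nu^{-2}\sum_iA_i\otimes A_i)^{-1}$, and $\E\tr Q\le\mathsf b$. Let $Q_i$ be defined without the $i$th term. The Sherman--Morrison formula gives
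\[
kq=\frac{\tr Q}{s}+\sum_i\frac{\langle A_i,Q_iA_i\rangle}{\nu^2+\langle A_i,Q_iA_i\rangle}.
\]
Removing the entire layer that contains $i$ only increases $Q_i$. Within one layer, $\sum_i\E A_i\otimes A_i=I_{\mathcal T}$. So the average of $\E\langle A_i,Q_iA_i\rangle$ is at most $\mathsf b/d_2$, and Jensen's inequality proves \eqref{eq:loo}.

If $\mathsf b\le\cE_0$, the last fraction in \eqref{eq:loo} is at most $\cE_0/(\sigma^2+\cE_0)=u/2$. Dividing \eqref{eq:loo} by $Ld_2$ then gives $u\le\frac u2\,\mathsf b/\cE_0+\frac u2+o(1)$. Thus $\mathsf b\ge(1-o(1))\cE_0$ in all cases.

It remains to condition the prior on $\mathcal C$. If $d_1>d_2$, this set has prior probability $1-o(1)$, by \eqref{eq:gauss} and concentration. The Bayes estimator for the conditioned prior takes values in $\mathcal C$, where $\fro{M}^2\le R^2d_2/k\sim2\cE_0$. By Cauchy--Schwarz, its risk under the Gaussian prior is at most the conditioned Bayes risk plus $o(\cE_0)$. If $d_1\le d_2$, both priors and the data are products over columns. The same argument then applies to each column, with a loss of $o(R^2/k)$ per column. In both cases $\mathcal R\ge\mathsf b-o(\cE_0)$.\qed

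\section{Discussion}

Under \eqref{eq:A} and \eqref{eq:B}, the minimax risk of decentralized sketching over the mixed-norm model is given by \eqref{eq:fixed}, and requiring polynomial time does not change its leading constant.

We have not determined the constant for matrices of bounded aspect ratio with $\sigma=O(\Delta)$. Proposition~\ref{prop:hetero} remains valid there. The missing ingredient for the upper bound is a denoiser that keeps the constant $\kappa(\beta)$ when the noise level differs between columns. Adaptation to unknown $\alpha,r,\sigma$ and the extension to non-Gaussian sketches are also left open.

\appendix

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

Let $\mathcal G_t$ be generated by the independent element and by $(u_{j,s},\chi_{j,s},g_{j,s})$ for all $j$ and all $s<t$. Put $C_j=(I-\sum_{s<t}u_{j,s}u_{j,s}^\top)\tilde B_j$. We show by induction that, given $\mathcal G_t$, the $C_j$ are independent standard Gaussian elements of
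\[
\{u_{j,s}:s<t\}^\perp\otimes\{v_{j,s}:s<t\}^\perp .
\]
This is clear for $t=0$.

The matrix $M^t$ and the vector $v=v_{j,t}$ are $\mathcal G_t$-measurable. If $v=0$, then $u_{j,t}=0$. In that case take $\chi_{j,t}=\sqrt\ell$ and a new independent $g_{j,t}$.

Otherwise, put $\chi_{j,t}=\|C_jv\|$, a chi variable with between $\ell-T$ and $\ell$ degrees of freedom. Since $C_j$ annihilates the earlier $v_{j,s}$, we have $u=u_{j,t}=C_jv/\chi_{j,t}$. The matrix $C'=C_j(I-vv^\top)$ is independent of $C_jv$, and
\[
\tilde B_j^\top u=C_j^\top u=\chi_{j,t}v+C'^\top u .
\]
Given $C_jv$, the vector $C'^\top u$ is standard Gaussian on the range of $P_{j,t}^\perp$. It is independent of $(I-uu^\top)C'$, which is the matrix $C_j$ of the next step and has the required law. Add an independent standard Gaussian vector on the range of $P_{j,t}$ to $C'^\top u$, and call the sum $g_{j,t}$. Given $\mathcal G_t$, the $g_{j,t}$ are i.i.d.\ standard Gaussian. The moment bounds follow from Gaussian concentration.\qed

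\section{Proof of Lemma~\ref{lem:shrink}}\label{app:shrink}

The function $\psi$ is nondecreasing and $1$-Lipschitz, and $z-4\le\psi(z)\le(z-z_+)_+$. Hence $\phi$ is $\Lambda$-Lipschitz with $\Lambda=3/\epsilon$, it satisfies $0\le y-\phi(y)\le3$, and it vanishes for $y^2\le z_++\epsilon^2$.

The map $x\mapsto z(x)$ is increasing from $[\beta^{1/4},\infty)$ onto $[z_+,\infty)$. Define a decreasing function $m$ by $m(z(x))=\beta/x^2$. Direct computation gives
\begin{equation}\label{eq:ids}
\psi(z(x))=x^2-f_\beta(x),\qquad z-1-\beta-2m(z)=\sqrt{z\,\psi(z)} .
\end{equation}

\noindent\textbf{Reduction to small rank.} By transposition, assume that $X$ is $p\times q$. Delete the singular values of $X$ that are at most $\epsilon^4$. This changes the root mean squared error by at most $(1+\Lambda)\epsilon^2\|X\|_*^{1/2}\le4\epsilon\|X\|_*^{1/2}$. In view of $(s+t)^2\le(1+\epsilon)s^2+2t^2/\epsilon$, we may assume that $X$ has rank $k\le\epsilon^{-4}\|X\|_*$. Let $x_1\ge\dots\ge x_k$ be its nonzero singular values.

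The risk never exceeds $2(9p+p)$. So the lemma is trivial if $k>c_\epsilon p$ or $q<q_\epsilon$, and we assume the opposite. In this appendix, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $X$ and $\beta$, by the choice of $c_\epsilon$ and $q_\epsilon$. In particular, $o(1)(k+\|X\|_*)\le\epsilon\|X\|_*$.

\medskip
\noindent\textbf{Stein's formula.} Let $y_i$ and $w_i$ be the singular values of $Y=X+W$ and of $W$. Gaussian integration by parts shows that the risk equals $\E\mathsf S$, where
\[
\mathsf S=\fro{X}^2+\sum_i\big(\phi(y_i)^2-2y_i\phi(y_i)\big)+\frac2q\dv\mathcal D(Y).
\]
We always have $\mathsf S\le2|\langle X,W\rangle|+9p+2\Lambda p$. The event $\Omega=\{w_1^2\le z_++\epsilon^2/2\}$ fails with probability at most $e^{-c\epsilon^4q}$. Its complement therefore contributes at most $2\|X\|_*/\sqrt q+C_\epsilon/p$ to $\E\mathsf S$.

Put $m_W(z)=\frac1q\sum_lw_l^2/(z-w_l^2)$ and $D_W=\sup_{z\ge z_++\epsilon^2}|m_W(z)-m(z)|$. On $\Omega$ we have $D_W\le C_\epsilon$. Moreover, $D_W=o(1)$ with probability $1-o(1)$. Indeed, along a sequence on which $\beta$ has a positive limit, this is the Marchenko--Pastur theorem \cite[Chapter~3]{bai}. Along a sequence with $\beta\to0$, both functions are $O(\beta/\epsilon^2)$ on $\Omega$.

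By Weyl's inequality, $y_{k+l}\le w_l$. So on $\Omega$, both $\phi(y_l)$ and $\phi'(y_l)$ vanish for $l>k$. In \eqref{eq:div}, the terms $\phi'(y_i)$ and the pairs $i<l\le k$ contribute at most $\Lambda k^2$. In the pairs $i\le k<l$, replace $y_l$ by $w_{l-k}$. This gives
\[
\frac1q\dv\mathcal D(Y)\le\frac{\Lambda k^2}{q}+\sum_{i:\,\phi(y_i)>0}\frac{\phi(y_i)}{y_i}\big(1+\beta+2m_W(y_i^2)\big).
\]
Now use \eqref{eq:ids} and the identity $2\phi(y)\sqrt{\psi(y^2)}-\phi(y)^2=(\psi(y^2)-\epsilon^2)_+$. On $\Omega$,
\begin{equation}\label{eq:sure}
\mathsf S\le\sum_{i\le k}\Big[x_i^2-\big(\psi(y_i^2)-\epsilon^2\big)_+\Big]+4kD_W+\frac{2\Lambda k^2}{q}.
\end{equation}
Each bracket is at most $6x_i+5$, since $y_i\ge x_i-3$. It therefore suffices to show that, with probability $1-o(1)$, every bracket is at most $f_\beta(x_i)+2\epsilon x_i$.

\medskip
\noindent\textbf{Location of the outliers.} The required bound is trivial unless $x_i>\beta^{1/4}$ and $\psi(z(x_i))>2\epsilon x_i$. In that case $x_i>2\epsilon$, and
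\[
z_i:=z(x_i)-\epsilon x_i\ge z_++\epsilon^2 .
\]
By \eqref{eq:ids} and the Lipschitz property of $\psi$, it is enough to prove that $y_i^2\ge z_i$.

Rotate so that the first $k$ rows of $Y$ form $A=\diag(x)V^\top+W_1$, with $V^\top V=I$, and the other rows form an independent noise matrix $W_0$. Fix a small $\theta=\theta(\epsilon)$. By \eqref{eq:gauss}, with probability $1-o(1)$ we have $\|W_1V\|\le\theta$ and $W_1W_1^\top\succeq(1-\theta)I$. Then every unit vector $u$ supported on the first $i$ coordinates satisfies
\begin{equation}\label{eq:top}
\|A^\top u\|^2\ge x_i^2+1-\theta(1+2x_i).
\end{equation}
If $x_i\ge4/\epsilon$, the right side exceeds $z_i$, and we are done.

For the other indices, $z_i\in[z_++\epsilon^2,\,20/\epsilon^2]$. Let $H_z=z(z-W_0^\top W_0)^{-1}$. On $\Omega$ and on this interval, $H_z$ is bounded by $C_\epsilon$ and is $C_\epsilon$-Lipschitz in $z$. By interlacing, $q^{-1}\tr H_z\ge1+m(z)-D_W-C_\epsilon k/q$.

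The matrix $W_0$ is rotation invariant and independent of $A$. Hence the row space of $A$ may be treated as that of an independent Gaussian $k\times q$ matrix. Apply the second bound in \eqref{eq:gauss} to $I$, and to $H_z$ for $z$ in a finite grid. With probability $1-o(1)$,
\[
u^\top AH_zA^\top u\ge(1+m(z)-\theta)\,\|A^\top u\|^2
\]
for all $u$ and all $z$ in the interval. Since $m(z_i)\ge\beta/x_i^2$, the vectors in \eqref{eq:top} satisfy
\[
u^\top AH_{z_i}A^\top u\ge(1+\beta/x_i^2)(1+x_i^2)-C_\epsilon\theta>z_i
\]
when $\theta$ is small. So the matrix $\tilde A=A(z_i-W_0^\top W_0)^{-1/2}$ has $i$ singular values larger than $1$. The matrix $Y^\top Y-z_iI=A^\top A-(z_iI-W_0^\top W_0)$ is congruent to $\tilde A^\top\tilde A-I$. It therefore has $i$ positive eigenvalues, and $y_i^2>z_i$.\qed

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

For $0\preceq F\preceq I$, write $J=2F-F^2$. Call $F$ \emph{admissible} if $\sz(F^2)\le\omega L$ and $\sz(J)\le8\omega L$. We have $F^2=2I-J-2(I-J)^{1/2}$, and the square root is operator concave. So the admissible $J$ form a convex, semidefinite representable set.

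\medskip
\noindent\textbf{Existence of a good filter.} Write $M_0=UV^\top$ with $\fro{U}\le R$ and $\|V^\top\|_{1\to2}\le1$. Let $F_\star=\Gamma(\Gamma+\vartheta I)^{-1}$, where
\[
(\Gamma,\vartheta)=\Big(UU^\top,\frac{R^2}{4\omega L}\Big)\ \ \text{(wide)},\qquad
(\Gamma,\vartheta)=\Big(VV^\top,\frac{d_1}{4\omega L}\Big)\ \ \text{(tall)}.
\]
The inequalities $F_\star^2\preceq\Gamma/(4\vartheta)$ and $2F_\star\preceq2\Gamma/\vartheta$ show that $F_\star$ is admissible. Also $(I-F_\star)\Gamma(I-F_\star)\preceq(\vartheta/4)I$. Hence $\fro{(I-F_\star)M_0}^2\le\vartheta d_2/4$ in the wide case, and $\fro{M_0(I-F_\star)}^2\le\vartheta R^2/4$ in the tall case. Both bounds equal $\Delta^2/(16\omega)$.

\medskip
\noindent\textbf{Construction.} Let $M^0$ be the least squares estimator on the first batch. Apply Proposition~\ref{prop:hetero} with $t=0$ to the second batch. It gives $Y=M_0+ZD+E$, where $D$ is an observed nonnegative diagonal matrix independent of the standard Gaussian matrix $Z$. With $\tau=\tr D^2$, we have $\E\tau=O(\Delta^2/L)$ and $\E\fro{E}^2=o(\Delta^2)$.

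In the wide case, let $\Pi$ delete the $\lceil\sqrt\beta\,d_2\rceil$ columns with the largest entries of $D$. Then $d_1\|D\Pi\|^2\le\sqrt\beta\,\tau$. Let $\Theta$ be the least squares estimate of the deleted columns from the third batch, padded with zeros. Both dimensions of that submatrix are $o(q)$, so Lemma~\ref{lem:ls} gives $\E\fro{M_0\Pi^\perp-\Theta}^2=o(\Delta^2)$. Let $\bar Y,\bar M,\bar N,\bar E$ be $Y,M_0,ZD,E$ multiplied by $\Pi$ on the right.

In the tall case, let $\Theta=0$, and let $\bar Y,\bar M,\bar N,\bar E$ be the transposes of $Y,M_0,ZD,E$.

The matrix $\Sigma=\E[\bar N\bar N^\top\mid D]$ is observable. It equals $\tr(D^2\Pi)I$ in the wide case and $d_1D^2$ in the tall case. Let $\hat F$ maximize $\langle\bar Y\bar Y^\top-\Sigma,J\rangle$ over admissible $F$. Put $b(F)=\fro{(I-F)\bar M}$. We know that $b(F_\star)^2\le\Delta^2/(16\omega)$, and it remains to prove that $\E\,b(\hat F)^2\le\Delta^2/(16\omega)+o(\Delta^2)$.

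\medskip
\noindent\textbf{Analysis.} Every admissible $J$ satisfies $\langle\Sigma,J\rangle\le4L\tau$. In the wide case, \eqref{eq:gauss} gives $\E[\,\|\bar N\bar N^\top-\Sigma\|\mid D]\le C\beta^{1/4}\tau$. In the tall case, $\bar N\bar N^\top-\Sigma=D(Z^\top Z-d_1I)D$ and $\E\|Z^\top Z-d_1I\|\le C\sqrt\beta\,d_1$. Using $\sz(J)\le4L$ and $J^2\preceq J$, we obtain in both cases
\begin{equation}\label{eq:unif}
\E\sup_J|\langle\bar N\bar N^\top-\Sigma,J\rangle|=o(\Delta^2),\qquad \E\sup_J\fro{J\bar N}^2=O(\Delta^2).
\end{equation}

Let $k_0=\lceil\beta^{-1/4}Ld_2/q\rceil$, and let $P$ project onto the top $k_0\wedge p$ right singular vectors of $\bar M$. By \eqref{eq:nuc}, $\fro{\bar MP^\perp}^2\le R^2d_2/k_0\le\beta^{1/4}\Delta^2$. Hence $M'=\bar MP^\perp+\bar E$ satisfies $\E\fro{M'}^2=o(\Delta^2)$. Given $D$, the mean of $\fro{\bar NP}^2$ is at most $k_0\sqrt\beta\,\tau$ in the wide case and $k_0\tau$ in the tall case. Thus $\E\fro{\bar NP}^2=o(\Delta^2)$.

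Up to terms that do not depend on $F$, the objective equals
\[
-\fro{(I-F)(\bar M+\bar E)}^2-2\langle\bar NP,(I-F)^2\bar M\rangle+2\langle J\bar N,M'\rangle+\langle\bar N\bar N^\top-\Sigma,J\rangle .
\]
By \eqref{eq:unif}, the suprema of the absolute values of the last two terms have mean $o(\Delta^2)$. The second term is at most $2\fro{\bar NP}\,b(F)$ in absolute value. The norm in the first term differs from $b(F)$ by at most $\fro{\bar E}$. Compare $\hat F$ with $F_\star$, take expectations, and apply Cauchy--Schwarz. With $B^2=\E\,b(\hat F)^2$,
\[
B^2\le\frac{\Delta^2}{16\omega}+o(\Delta)\,B+o(\Delta^2).
\]
Since $\Delta^2/(16\omega)=O(\Delta^2)$, this proves the lemma.\qed

\end{document}
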